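# Spurious eigenvalues of the fixed domain method in linear elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murea and Tiba approximate an elastic body $\Omega_g=\{g>0\}$ inside a fixed domain $D$ by multiplying the stiffness and the volume load by an exponentially regularized Heaviside function $H^\epsilon(g)$. For generic $g$ on a convex polygon, we find the limit of every eigenvalue of the resulting operator. In general one does not recover the spectrum of $\Omega_g$. Each point of $\partial D$ in the void where $\nabla g$ is an outer normal adds the eigenvalues $E\kappa^2k(k+1)$, $k\ge1$, where $E$ is the Young modulus and $\kappa$ is the curvature of the level line of $g$. Each local maximum of $g$ in the void, and each detached piece of material, gives three exponentially small eigenvalues. For these we prove an Eyring–Kramers law, with prefactors in closed form for every Poisson ratio.

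**Keywords:** fixed domain method; spurious eigenvalues; weighted Korn inequality; Eyring–Kramers law

## 1. The regularized eigenvalue problem in linear elasticity

Let $D\subset\mathbb R^2$ be a bounded open convex polygon and let $\Gamma_D\subset\partial D$ be relatively open and nonempty. We put $W=\{u\in H^1(D)^2;\ u=0\text{ on }\Gamma_D\}$ and denote by $e(u)$ the symmetric gradient. The Lamé coefficients satisfy $\mu>0$, $\lambda+\mu>0$. The plane Young modulus and Poisson ratio are
$$E=\frac{4\mu(\lambda+\mu)}{\lambda+2\mu},\qquad \nu=\frac{\lambda}{\lambda+2\mu}\in\,]-1,1[.$$
The energy density $Q(e)=\lambda(\operatorname{tr}e)^2+2\mu\, e:e$ and its dual can be written
$$Q(e)=Ee_{11}^2+(\lambda+2\mu)(e_{22}+\nu e_{11})^2+4\mu e_{12}^2,\tag{1.1}$$
$$Q^*(\tau)=E^{-1}\left(\tau_{11}^2+\tau_{22}^2-2\nu\tau_{11}\tau_{22}+2(1+\nu)\tau_{12}^2\right),$$
and $Q(e)\ge 2\tau:e-Q^*(\tau)$ for symmetric $e,\tau$.

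A rigid motion is an affine field $r$ with $e(r)=0$. We use Korn's inequality [13] in the following form. On a bounded connected Lipschitz open set, $\min_r\|u-r\|_{H^1}\le C\|e(u)\|_{L^2}$, and one may take $r=0$ if $u$ vanishes on a fixed boundary part of positive length.

In [11], the shape is described by a function $g$ and its characteristic function is replaced by
$$w=H^\epsilon(g),\qquad H^\epsilon(t)=\begin{cases}1-\frac12e^{-t/\epsilon},&t\ge0,\\ \frac12e^{t/\epsilon},&t<0.\end{cases}$$
Consider the quadratic forms
$$A_\epsilon(u)=\int_Dw\,Q(e(u))\,d\mathbf x,\qquad M_\epsilon(u)=\int_Dw\,|u|^2\,d\mathbf x .$$
For a volume load $f$, the state equation of [11] is $A_\epsilon(y^\epsilon,v)=M_\epsilon(f,v)$ for all $v\in W$. The state operator $f\mapsto y^\epsilon$ is therefore compact and self-adjoint for $M_\epsilon$. Its eigenvalues are the inverses of
$$\Lambda_j^\epsilon=\min_{\substack{W'\subset W\\ \dim W'=j}}\ \max_{u\in W'\setminus\{0\}}\frac{A_\epsilon(u)}{M_\epsilon(u)} .\tag{1.2}$$
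The $\Lambda_j^\epsilon$ are the squared eigenfrequencies of the regularized body. The number $1/\Lambda_1^\epsilon$ is its largest compliance under loads with $M_\epsilon(f)=1$. It is also the best constant in the weighted Korn inequality $M_\epsilon\le C A_\epsilon$.

It is shown in [11] that, for a fixed load supported in $\Omega_g$, the states converge on $\Omega_g$. We ask what the spectrum (1.2) converges to as $\epsilon\to0$. Proposition 2.2 gives the limit of every eigenvalue. Propositions 3.3 and 3.4 give the eigenvalues that tend to zero, up to a factor $1+o(1)$.

Eigenmodes localized in the void are a familiar numerical difficulty [1], [14]. The usual remedy is to make the mass decay faster than the stiffness. It is analysed by formal asymptotics in [5], and a rigorous phase field limit for the Dirichlet Laplacian is in [6]. For the scalar energy $\int e^{g/\epsilon}|\nabla u|^2$, the small eigenvalues obey the Eyring–Kramers law [3], [7]; see [9] for Neumann conditions and [10] for coinciding critical values. Scalar conductors with such coefficients reduce to resistor networks [8], [2]. From these two papers we take the idea of matching primal and dual bounds at the saddle points. Korn inequalities for a fixed weight $e^{-\phi}$ are proved in [4], with optimal constants in the Gaussian case. We know of no earlier sharp asymptotics for elasticity with the weight $e^{g/\epsilon}$. The eigenvalues $E\kappa^2k(k+1)$ have no scalar counterpart.

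## 2. The limit of the spectrum in the fixed domain

Let $g\in\mathcal C^2(\mathbb R^2)$ be positive on $\overline\Gamma_D$, as are the initial parametrizations used in the computations of [11]. A point $p\in\overline D$ is *special* if it is a critical point of $g$ in $D$, a vertex, or a critical point of the restriction of $g$ to an open side. Throughout the paper we assume that $g(p)\neq0$ at all special points, and that those with $g(p)<0$ satisfy the following conditions.

- If $p\in D$, then $\nabla^2g(p)$ is invertible.
- If $p$ is a vertex, the derivatives of $g$ along both sides are nonzero at $p$.
- If $p$ is on an open side, take orthonormal coordinates $(x,y)$ centred at $p$ with $D\subset\{y>0\}$, and put $\alpha=g_{xx}(p)$, $\gamma=-g_y(p)$. Then either $\alpha\gamma\ne0$, or $\gamma=0$ and $\nabla^2g(p)$ is positive definite.

By Sard's theorem, these conditions hold after adding almost any small affine function to $g$. They imply that only finitely many special points have $g<0$. The body $\Omega=\Omega_g=D\cap\{g>0\}$ and the void $Z=D\cap\{g<0\}$ are Lipschitz. Each has finitely many components, with disjoint closures.

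A component of $\Omega$ is *clamped* if its boundary meets $\Gamma_D$, and *floating* otherwise. A *peak* is a local maximum point of $g|_{\overline D}$ with $g<0$. A *beam point* is a special point on an open side with $g<0$ and $\gamma>0$. The level line of $g$ through a beam point has curvature $\kappa=|\alpha|/\gamma$ there, and the point is a peak exactly when $\alpha<0$. We denote by $\mathcal P$ the set of all peaks and beam points, and by $N$ the number of peaks plus the number of floating components.

Let $T_p$ be the tangent cone of $D$ at $p$. Near a critical point of $g$ in $\overline Z$ or a point of $\mathcal P$, we use the variables $\mathbf X=(X,Y)=(x/\ell_1,y/\ell_2)$ of the following table.

| point $p$ | $(\ell_1,\ell_2)$ | $\log\omega_p$ |
|---|---|---|
| $\nabla g(p)=0$ | $(\sqrt\epsilon,\sqrt\epsilon)$ | $\frac12\nabla^2g(p)\mathbf X\cdot\mathbf X$ |
| peak at a vertex | $(\epsilon,\epsilon)$ | $\nabla g(p)\cdot\mathbf X$ |
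| beam point | $(\sqrt\epsilon,\epsilon)$ | $\frac12\alpha X^2-\gamma Y$ |

We set $\hat w=w/w(p)$, and we denote by $\hat u$ and $\hat e$ the fields $u$ and $e(u)$ multiplied by $(\ell_1\ell_2w(p))^{1/2}$. The local mass and energy become $\int\hat w|\hat u|^2d\mathbf X$ and $\int\hat w\,Q(\hat e)\,d\mathbf X$, and $\hat w\to\omega_p$ locally uniformly.

For $p\in\mathcal P$, let $B_p$ be the intersection of $D$ with a small fixed disc centred at $p$. In $B_p$, Taylor's formula gives
$$\hat w\le\omega_p^{1/2}\ \text{ (interior or vertex peak)},\qquad |\log(\hat w/\omega_p)|\le\tfrac14|\alpha|X^2+\tfrac12\gamma Y\ \text{ (beam point)}.\tag{2.1}$$
At a beam point we also use the classical thin body scaling $U=(\hat u_1/\sqrt\epsilon,\hat u_2)$, for which
$$\hat e_{11}=\partial_XU_1,\qquad 2\sqrt\epsilon\,\hat e_{12}=\partial_YU_1+\partial_XU_2,\qquad \epsilon\,\hat e_{22}=\partial_YU_2.\tag{2.2}$$

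The limit space is $\mathcal H=L^2(\Omega)^2\oplus\bigoplus_{p\in\mathcal P}\mathcal H_p$, with $\mathcal H_p\subset L^2(T_p,\omega_p)^2$. At an interior or vertex peak, $\mathcal H_p$ consists of the rigid motions. At a beam point, it consists of the square integrable fields $(c_p,V_p(X))$ with $c_p$ constant, so that $c_p=0$ if $\alpha>0$. The limit form is
$$A_0=\int_\Omega Q(e(u))\,d\mathbf x+\sum_{\text{beam points}}\frac{E}{\gamma^3}\int_{\mathbb R}(V_p'')^2e^{\alpha X^2/2}\,dX,$$
with $u\in H^1(\Omega)^2$ and $u=0$ on $\Gamma_D$. Below, $c$ and $C$ are positive constants independent of $\epsilon$.

**Proposition 2.1.** *Let $u^\epsilon\in W$ satisfy $A_\epsilon(u^\epsilon)+M_\epsilon(u^\epsilon)\le C$ along a sequence $\epsilon\to0$. On a subsequence, $u^\epsilon$ converges in $L^2(\Omega)$ and, for each $p\in\mathcal P$, $\hat u^\epsilon$ converges in $L^2$ on bounded subsets of $T_p$. The limits form an element $u^0\in\mathcal H$, and*
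$$M_\epsilon(u^\epsilon)\to\|u^0\|_{\mathcal H}^2,\qquad \liminf A_\epsilon(u^\epsilon)\ge A_0(u^0).$$

**Proof.** We write $u=u^\epsilon$. On $\Omega$ we have $1/2\le w\le1$ and $w\to1$. Hence $u$ is bounded in $H^1(\Omega)$, which gives compactness and lower semicontinuity there. The trace of $u$ on $\{g=0\}$ is bounded in $L^2$.

Let $\xi$ be a unit vector and let $\phi$ be a Lipschitz function with $\phi\,\xi\cdot\mathbf n\le0$ on $\partial D$, where $\mathbf n$ is the outer normal. Integrate $\partial_\xi\big(w\phi(\xi\cdot u)^2\big)$ over $Z$. Since $\nabla w=w\nabla g/\epsilon$ in $Z$ and $\partial_\xi(\xi\cdot u)=e(u)\xi\cdot\xi$, we obtain
$$\int_Zw\,\phi\,\partial_\xi g\,(\xi\cdot u)^2\,d\mathbf x\le C\epsilon\|\phi\|_{W^{1,\infty}}.\tag{2.3}$$
As $\overline Z$ is compact, it suffices to study a neighbourhood of each $p\in\overline Z$. Let $\chi\ge0$ be a smooth cutoff with small fixed support, equal to $1$ near $p$.

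*Case 1: $p\notin\mathcal P$ and $\nabla g(p)\ne0$.* There are two independent directions $\xi\in T_p$ with $\partial_\xi g(p)>0$. With $\phi=\chi$, (2.3) gives $\int_Zw\chi|u|^2\le C\epsilon$.

*Case 2: $\nabla g(p)=0$.* For $\mathbf x$ near $p$, the inequality $\partial_\xi g(\mathbf x)\ge c|\mathbf x-p|$ holds on an arc of fixed length of directions $\xi\in T_p$. These are the directions close to that of $\nabla g(\mathbf x)$ if $p\in D$, and close to that of $\mathbf x-p$ if $p$ is a minimum on a side. Take $\phi=\chi(\partial_\xi g)^+$ and integrate (2.3) over the unit vectors of $T_p$. This yields
$$\int\hat w\chi|\mathbf X|^2|\hat u|^2\,d\mathbf X\le C,$$
so no mass escapes to infinity in the variable $\mathbf X$.

The symmetric gradient of $\hat u$ in $\mathbf X$ is $\sqrt\epsilon\,\hat e$, which tends to zero locally in $L^2$. By the theorems of Korn and Rellich, a subsequence of $\hat u$ converges locally to a rigid motion belonging to $L^2(\omega_p)$. If $p$ is not a peak, then $\omega_p\ge1$ on an infinite sector, and this rigid motion is zero.

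*Case 3: $p$ is a peak at a vertex.* Write $\mathbf x=p+t_1\xi_1+t_2\xi_2$, where $\xi_1,\xi_2$ point along the two sides. Take $\phi=\chi t_1$ and $\xi$ in the direction of $-\xi_1+\eta\xi_2$, for two small values of $\eta>0$. Then (2.3) gives $\int w\chi t_1|u|^2\le C\epsilon$. The same holds with $t_2$, so $\int\hat w\chi|\mathbf X||\hat u|^2\le C$. We conclude as in Case 2.

*Case 4: $p$ is a beam point.* First take $\phi=\chi y$ and two directions close to $(0,-1)$. Then take $\phi=\alpha\chi x$ and $\xi=(1,0)$, noting that $\alpha xg_x\ge cx^2-Cy$. We get
$$\int\hat w\chi\left(Y|\hat u|^2+X^2\hat u_1^2\right)d\mathbf X\le C.\tag{2.4}$$

It remains to control $\hat u_2$ for large $|X|$ in a fixed strip $0<Y<L$, $L\ge1$. We may replace $u$ by $\chi u$. In the strip, $\hat w$ is comparable to $e^{\Phi(X)}$, where $\Phi(X)=(g(\sqrt\epsilon X,0)-g(p))/\epsilon$. On the support of $\chi$ we have $|\Phi'|\ge c|X|$ and $|\Phi''|\le C$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(e^\Phi dX)$. For $v\in H^1$ with compact support in this range, $\|\Phi'v\|^2=-\langle\Phi''v,v\rangle-2\langle\Phi'v,v'\rangle$. Hence
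$$\|\Phi'v\|\le C(\|v\|+\|v'\|).\tag{2.5}$$

Fix $\psi\in\mathcal C_c^\infty(0,1)$ with $\int\psi=1$, and set
$$V^\epsilon=\int\psi\,U_2\,dY,\qquad \Theta=\int\psi'\,U_1\,dY.$$
By (2.2), $\Theta'=\int\psi'\hat e_{11}\,dY$ and $(V^\epsilon)'-\Theta=2\sqrt\epsilon\int\psi\hat e_{12}\,dY$. These two functions and $V^\epsilon$ are bounded in $\|\cdot\|$. An integration by parts and (2.5) give
$$\|\Theta\|^2=\langle\Theta,\Theta-(V^\epsilon)'\rangle-\langle\Theta'+\Phi'\Theta,V^\epsilon\rangle\le C(1+\|\Theta\|).$$
Thus $\|\Theta\|$ and $\|(V^\epsilon)'\|$ are bounded, and so is $\|XV^\epsilon\|$ by (2.5). By (2.2), $\hat u_2-V^\epsilon=O(\epsilon)$ in the weighted $L^2$ norm of the strip. Since $L$ is arbitrary, this and (2.4) show that no mass escapes to infinity. Moreover, on a subsequence, $\hat u_2$ converges locally to a function $V_p(X)$.

The field $\sqrt\epsilon\,U=(\hat u_1,\sqrt\epsilon\,\hat u_2)$ is locally bounded in $L^2$, and its symmetric gradient tends to zero. A subsequence converges to a rigid motion with zero second component. So $\hat u_1$ tends to a constant.

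Finally, (2.2) gives $\partial_Y\hat e_{11}=2\sqrt\epsilon\,\partial_X\hat e_{12}-\partial_X^2U_2\to-V_p''$ in distributions. A weak local limit of $\hat e_{11}$ therefore has the form $S_0(X)-YV_p''(X)$. We have $Q(\hat e)\ge E\hat e_{11}^2$ by (1.1), and
$$\min_{s\in\mathbb R}\int_0^\infty(s-Y)^2e^{-\gamma Y}dY=\gamma^{-3}.$$
This gives the lower bound for the energy in $B_p$. We add the contributions of the disjoint sets $\Omega$ and $B_p$. $\quad\Box$

For $a>0$, let $P_k^a$ be the orthonormal Hermite polynomials of $L^2(e^{-at^2/2}dt)$. The functions $F_k^a=(-1)^kP_k^ae^{-at^2/2}$ form an orthonormal basis of $L^2(e^{at^2/2}dt)$, and
$$(P_k^a)'=\sqrt{ak}\,P_{k-1}^a,\qquad (F_k^a)'=\sqrt{a(k+1)}\,F_{k+1}^a.\tag{2.6}$$

**Proposition 2.2.** *For every $j$, $\Lambda_j^\epsilon$ converges to the $j$-th term, in nondecreasing order and with multiplicities, of the list formed by:*

*i) the elasticity eigenvalues of $\Omega$, clamped on $\Gamma_D$ and free elsewhere;*

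*ii) three zeros for each peak;*

*iii) for each beam point, the numbers*
$$E\kappa^2\,k(k+1),\qquad k=1,2,3,\dots\tag{2.7}$$

*In particular, exactly $3N$ eigenvalues tend to zero. The limit is the spectrum of $\Omega$, with multiplicities, if and only if $\mathcal P=\emptyset$.*

**Proof.** We first diagonalize $A_0$. At a beam point, the squared norm of $(c_p,V)$ is $\gamma^{-1}\int(c_p^2+V^2)e^{\alpha X^2/2}dX$. If $V$ and $V''$ belong to $L^2(e^{\alpha X^2/2})$, the Hermite series of $V$ may be differentiated twice term by term. This follows by integrating by parts against the dual basis, with a cutoff at infinity.

If $\alpha<0$, the eigenfunctions are the $P_k^{|\alpha|}$. By (2.6) their eigenvalues are $E\kappa^2k(k-1)$, $k\ge0$, and the constant $c_p$ gives a third zero. If $\alpha>0$, the eigenfunctions are the $F_k^\alpha$, with eigenvalues $E\kappa^2(k+1)(k+2)$, $k\ge0$. So the list is the spectrum $(\Lambda_j^0)$ of $A_0$.

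Apply Proposition 2.1 to the first $j$ orthonormal eigenfunctions of (1.2) and to their linear combinations, along any sequence on which $\Lambda_j^\epsilon$ has a finite limit. Their limits are orthonormal in $\mathcal H$. The min-max principle gives $\Lambda_j^0\le\liminf\Lambda_j^\epsilon$.

For the opposite inequality, we associate test fields, linearly, with the finite combinations of the above eigenvectors of $A_0$. A field on $\Omega$ is extended to a fixed element of $W$ vanishing on all $B_p$. A rigid motion $\rho\in\mathcal H_p$ at an interior or vertex peak gives $\hat u=\rho$. At a beam point we put $\bar Y=Y-1/\gamma$ and use the Euler–Bernoulli field
$$U_1=S(X)-\bar YV'(X),\qquad U_2=V(X)+\epsilon\nu\left(\tfrac12\bar Y^2V''(X)-\bar YS'(X)\right),\tag{2.8}$$
with $V=V_p$ and $S=c_p/\sqrt\epsilon$. For any $S$ and $V$, (2.2) gives
$$\hat e_{11}=S'-\bar YV'',\qquad \hat e_{22}=-\nu\hat e_{11},\qquad 2\hat e_{12}=\sqrt\epsilon\,\nu\left(\tfrac12\bar Y^2V'''-\bar YS''\right).\tag{2.9}$$

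We multiply each local field by a fixed cutoff that equals $1$ near $p$ and vanishes in $D\setminus B_p$. The additional strain is controlled by the mass on the support of the gradient of the cutoff, which tends to zero by (2.1). By (1.1), (2.1), (2.9) and dominated convergence, $M_\epsilon$ and $A_\epsilon$ converge on these fields to $\|\cdot\|_{\mathcal H}^2$ and $A_0$. Hence $\limsup\Lambda_j^\epsilon\le\Lambda_j^0$. $\quad\Box$

**Remark 2.1.** Near a beam point, the weight describes a beam of thickness $\epsilon$ and length $\sqrt\epsilon$ lying along $\partial D$. Bending eigenvalues scale as (thickness)$^2$/(length)$^4$, which is of order one. The exponentially small factor $w(p)$ cancels in (1.2). The same balance underlies the continuous spectrum of elastic bodies with quadratic cusps [12].

## 3. The exponentially small eigenvalues and their prefactors

A *pass* is a saddle point of $g$ in $Z$ (an *interior pass*) or a beam point with $\alpha>0$ (a *side pass*). We shall see that each pass acts as a spring between two rigid bodies.

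At an interior pass $s$, we choose the axes so that $\nabla^2g(s)=\operatorname{diag}(a,-b)$ with $a,b>0$. We define
$$h=\frac ab,\qquad \varrho=\sqrt{(1+h)^2+4\nu h},\qquad q=\frac{\varrho-1-h}{\varrho+1+h},\qquad\theta=\frac{1-h}{2\varrho}.$$
Since $\varrho>|1-h|$, we have $|q|<1$ and $|\theta|<1/2$. Put
$$I_k=\int_0^1t^{k-1/2}(1-t)^{\theta-1/2}(1-q^2t)^{-\theta-1/2}\,dt.$$
The stiffnesses in traction, shear and bending are
$$k_1=\frac{E\sqrt h}{1-\nu hq},\qquad k_2=\frac{Eh^{3/2}}{1+2(1+\nu)h-\nu hq},\qquad k_3=\frac{E\sqrt h}{b\,(1-\nu hq\,I_1/I_0)}.\tag{3.1}$$

Let $\mathcal S$ be the space of smooth, symmetric, divergence free fields $\tau(X,Y)$ that are polynomial in $X$ and compactly supported in $Y$. For $\tau\in\mathcal S$ and a rigid motion $\rho$, the work
$$L(\tau,\rho)=\int(\tau_{11}\rho_1+\tau_{12}\rho_2)\,dY$$
does not depend on $X$, because $\operatorname{div}(\tau\rho)=0$.

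**Proposition 3.1.** *Let $\omega=e^{(aX^2-bY^2)/2}$ and $\rho=(c_1-c_3Y,\ c_2+c_3X)$. Let $\zeta(X)$ be smooth, equal to $0$ for $X\le-1$ and to $1$ for $X\ge1$. The numbers (3.1) are positive and*
$$\inf_{v\in\mathcal C_c^\infty(\mathbb R^2)^2}\int_{\mathbb R^2}\omega\,Q(e(\zeta\rho+v))=\sup_{\tau\in\mathcal S}\Big\{2L(\tau,\rho)-\int_{\mathbb R^2}\omega^{-1}Q^*(\tau)\Big\}=\sum_{i=1}^3k_ic_i^2 .$$

**Proof.** By the projection theorem, the infimum equals the maximum of
$$2\int\tau:e(\zeta\rho)-\int\omega^{-1}Q^*(\tau)\tag{3.2}$$
over all symmetric divergence free $\tau\in L^2(\omega^{-1})$.

Let $\tau_{ij}^{m,n}$ be the coefficients of $\tau_{ij}$ in the orthonormal basis $P_m^a(X)F_n^b(Y)$. The functions $F_m^a(X)P_n^b(Y)$ and their gradients belong to $L^2(\omega)$, so they can be used to test $\operatorname{div}\tau=0$. By (2.6),
$$\sqrt{a(m+1)}\,\tau_{i1}^{m+1,n}+\sqrt{bn}\,\tau_{i2}^{m,n-1}=0,\qquad m,n\ge0,\quad i=1,2.$$
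Thus $\tau$ is determined by the numbers $t_{m,n}=\tau_{11}^{m,n}$, through
$$\tau_{12}^{m-1,n-1}=-\sqrt{\frac{hm}{n}}\;t_{m,n},\qquad \tau_{22}^{m-2,n-2}=h\sqrt{\frac{m(m-1)}{n(n-1)}}\;t_{m,n}.$$
The admissible indices are those with $n\ge2$, together with $(0,0)$, $(1,1)$ and $(0,1)$. Each of them defines a divergence free field.

Reading fractions with zero numerator as zero, we have
$$E\int\omega^{-1}Q^*(\tau)=\sum\Big[1+2(1+\nu)h\frac mn+h^2\frac{m(m-1)}{n(n-1)}\Big]t_{m,n}^2-2\nu h\sum\sqrt{\frac{m(m-1)}{n(n-1)}}\;t_{m,n}t_{m-2,n-2}.$$
The integral of $F_n^b$ against a polynomial of degree less than $n$ is zero. Also $P_0^a\int F_0^b\,dY=h^{1/4}$ and $P_0^a\int YF_1^b\,dY=-h^{1/4}/\sqrt b$. Therefore
$$\int\tau:e(\zeta\rho)=h^{1/4}\left(c_1t_{0,0}-\sqrt h\,c_2t_{1,1}+b^{-1/2}c_3t_{0,1}\right).\tag{3.3}$$
The quadratic form splits along chains of indices with step $(2,2)$. Only the three chains starting at the indices in (3.3) contribute to the maximum. On each of them the form is coercive on $\ell^2$. For a given first term, any square summable solution of the Euler equations is therefore the minimizer.

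Put $\Delta=1+2(1+\nu)h+h^2$ and $\beta=(\varrho+1+h)^2/4$. Direct computation gives
$$\nu h=\beta q,\qquad\Delta=\beta(1+q^2),\qquad 1-h^2=2\theta\beta(1-q^2).\tag{3.4}$$

For $d_k=t_{2k,2k}$, the form is
$$d_0^2+\Delta\sum_{k\ge1}d_k^2-2\nu h\sum_{k\ge0}d_kd_{k+1}.$$
By (3.4) the minimizer is $d_k=q^kd_0$, and the minimum is $(1-\nu hq)d_0^2$.

For $d_k=t_{2k+1,2k+1}$, the form is the same, except that $d_0^2$ has the coefficient $1+2(1+\nu)h$. The minimum is $(1+2(1+\nu)h-\nu hq)d_0^2$.

For $t_{2k,2k+1}=\sqrt{2k+1}\,d_k$, the form is
$$d_0^2+\sum_{k\ge1}(2k\Delta+1-h^2)d_k^2-2\nu h\sum_{k\ge0}(2k+1)d_kd_{k+1}.$$
Integrating the derivative of $t^{k-1/2}(1-t)^{1/2+\theta}(1-q^2t)^{1/2-\theta}$ over $[0,1]$, we find for $k\ge1$
$$\big(2k(1+q^2)+2\theta(1-q^2)\big)I_k=(2k-1)I_{k-1}+q^2(2k+1)I_{k+1}.$$
By (3.4), the geometrically decaying sequence $d_k=d_0q^kI_k/I_0$ solves the Euler equations. The minimum is $(1-\nu hqI_1/I_0)d_0^2$.

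The three minima are positive for $d_0\neq0$. Maximizing (3.2) over $t_{0,0},t_{1,1},t_{0,1}$ now gives $\sum k_ic_i^2$.

It remains to see that $\mathcal S$ is dense, and it is enough to treat the field of a single index. For $n\ge2$, this field is $(\tau_{11},\tau_{12},\tau_{22})=(\varphi_{YY},-\varphi_{XY},\varphi_{XX})$, with $\varphi$ a multiple of $P_m^a(X)F_{n-2}^b(Y)$. The other three fields have the form
$$\tau_{11}=\varphi(Y)+X\psi'(Y),\qquad\tau_{12}=-\psi(Y),\qquad\tau_{22}=0.\tag{3.5}$$
In both cases we cut off the potentials $\varphi,\psi$ for large $|Y|$. $\quad\Box$

In the coordinates of a pass $s$, we write a rigid motion as $r=(r_1-r_3y,\ r_2+r_3x)$. We define the *spring energy* at an interior pass by
$$K_s(r)=w(s)\left(k_1r_1^2+k_2r_2^2+\epsilon k_3r_3^2\right),\tag{3.6}$$
and at a side pass by
$$K_s(r)=w(s)\,\frac E\gamma\sqrt{\frac{\alpha\epsilon}{2\pi}}\left[\Big(r_1-\frac{\epsilon r_3}{\gamma}\Big)^2+\frac{\alpha\epsilon\,r_2^2+\epsilon^2r_3^2}{\gamma^2}\right].\tag{3.7}$$
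For any fixed norm $\|\cdot\|$ on the rigid motions,
$$c\,\epsilon^3w(s)\|r\|^2\le K_s(r)\le Cw(s)\|r\|^2.\tag{3.8}$$

Let $\mathcal N_s=D\cap\{|x|<2\delta,\ |y|<\delta'\}$, with ends $\mathcal N_s^\pm=\mathcal N_s\cap\{\pm x>\delta\}$. We fix $0<\delta'\ll\delta\ll1$ so that:

- $g_{xx}>0$ in $\overline{\mathcal N}_s$, $g(0,y)<g(s)$ for $y\ne0$, and $g>g(s)$ on the closures of the ends;
- (2.1) holds at a side pass, and $|\log(\hat w/\omega_s)|\le(aX^2+bY^2)/4$ at an interior pass.

**Proposition 3.2.** *For every $\eta>0$ there is $n$ such that the following holds for small $\epsilon$.*

*i) There is a linear map $\Psi_s$ from rigid motions to smooth fields on $\overline{\mathcal N}_s$ such that $\Psi_sr=0$ for $x<-n\sqrt\epsilon$, $\Psi_sr=r$ for $x>n\sqrt\epsilon$, $|\Psi_sr|\le\epsilon^{-n}\|r\|$, and*
$$\int_{\mathcal N_s}w\,Q(e(\Psi_sr))\le(1+\eta)K_s(r).$$

*ii) For all $u\in H^1(\mathcal N_s)^2$ and all rigid motions $r^\pm$,*
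$$\int_{\mathcal N_s}w\,Q(e(u))\ge(1-\eta)K_s(r^+-r^-)-\epsilon^{-n}w(s)\sum_\pm\|u-r^\pm\|_{L^2(\mathcal N_s^\pm)}^2.$$

**Proof.** At an interior pass, put $U(\mathbf X)=w(s)^{1/2}u$, so that $\hat e=e(U)$. At a side pass, let $U$ be as in (2.2). In both cases a rigid motion $r$ becomes a rigid motion $\rho$ of the variable $\mathbf X$, and $K_s(r)=\hat K(\rho)$ with $\hat K$ independent of $\epsilon$. At an interior pass, $\hat K$ is the form in Proposition 3.1. At a side pass, for $\rho=(c_1-c_3\bar Y,\ c_2+c_3X)$,
$$\hat K(\rho)=\frac E\gamma\sqrt{\frac\alpha{2\pi}}\Big(c_1^2+\frac{\alpha c_2^2+c_3^2}{\gamma^2}\Big).$$
The exact optimizers of the quadratic problems below are linear in $\rho$. Approximating them on a basis, we may choose the nearly optimal test fields linear in $\rho$ too.

i) At an interior pass, take a nearly optimal field $U=\zeta\rho+v$ from Proposition 3.1. Its strain is supported in a vertical strip, and its energy converges by dominated convergence.

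At a side pass, take (2.8) with $S',V''\in\mathcal C_c^\infty(\mathbb R)$, with $S=V=0$ near $-\infty$, and with
$$\int S'=c_1,\qquad\int V''=c_3,\qquad\int XV''=-c_2.$$
Then $U=\rho$ for large $X$. By (2.9), the energy tends to
$$E\int\big(\gamma^{-1}(S')^2+\gamma^{-3}(V'')^2\big)e^{\alpha X^2/2}dX.$$
The infimum of this expression is $\hat K(\rho)$. It is approached as $(S',V'')$ tends to $\sqrt{\alpha/2\pi}\,(c_1,\ c_3-\alpha c_2X)\,e^{-\alpha X^2/2}$. In both cases, the pointwise bound follows from the polynomial growth of $U$.

ii) Let $\rho$ correspond to $r^+-r^-$. At an interior pass, take a nearly optimal $\tau\in\mathcal S$ and put $\hat\tau=\tau$.

At a side pass, take $\tau$ as in (3.5) with $\varphi,\psi\in\mathcal C_c^\infty(0,\infty)$. Let $\hat\tau$ be obtained from $\tau$ by multiplying $\tau_{12}$ by $\sqrt\epsilon$. Then
$$L(\tau,\rho)=\int_0^\infty\big((c_1-c_3\bar Y)\varphi+c_2\bar Y\psi'\big)dY,$$
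$$\int\hat w^{-1}Q^*(\hat\tau)\to\frac1E\sqrt{\frac{2\pi}\alpha}\int_0^\infty\Big(\varphi^2+\frac{(\psi')^2}\alpha\Big)e^{\gamma Y}dY.$$
The supremum of twice the first expression minus the second is $\hat K(\rho)$. It is approached by approximating suitable multiples of $\varphi=(c_1-c_3\bar Y)e^{-\gamma Y}$ and $\psi=Ye^{-\gamma Y}$. We choose a nearly optimal pair.

In both cases $\hat\tau:\hat e=\tau:e(U)$ and, by dominated convergence, for small $\epsilon$,
$$2L(\tau,\rho)-\int\hat w^{-1}Q^*(\hat\tau)\ge(1-\eta/2)\hat K(\rho).$$
Let $0\le\chi(x)\le1$ be a cutoff equal to $1$ on $[-\delta,\delta]$ and supported in $]-2\delta,2\delta[$. Pointwise,
$$\hat w\,Q(\hat e)\ge2\chi\,\tau:e(U)-\hat w^{-1}Q^*(\hat\tau).$$
For small $\epsilon$, the field $\chi\tau$ has compact support in the rescaled $\mathcal N_s$. Hence
$$\int\chi\,\tau:e(U)=-\int\partial_X\chi\,(\tau_{11}U_1+\tau_{12}U_2).$$
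The last integrand is supported in the two ends. If we replace $u$ there by $r^\pm$, the right-hand side becomes $L(\tau,\rho)$. Since $\tau$ is polynomial in $X$, the error is at most
$$\epsilon^{-n'}\hat K(\rho)^{1/2}\,w(s)^{1/2}\sum_\pm\|u-r^\pm\|_{L^2(\mathcal N_s^\pm)}$$
for some $n'$. Young's inequality ends the proof. $\quad\Box$

We now assemble the springs. The *bodies* are the components of $\Omega$ and the sets $B_p$ of the peaks. We take the $B_p$ and $\mathcal N_s$ so small that:

- the closures of all bodies and all $\mathcal N_s$ are disjoint;
- $g$ increases strictly along the segment to the peak $p$ from any point of $\overline D$ in a neighbourhood of $\overline B_p$;
- $\min_{\overline B_p}g>g(s)$ for every pass with $g(s)<g(p)$.

For each body $B$ we fix a maximum point $p_B$ of $g$ on $\overline B$, called its *top*. Superlevel sets of $g$ are taken in $\overline D$. For $t<0$, every component of $\{g>t\}$ contains a top. For each pass $s$ we can therefore choose bodies $B_s^\pm$ lying in the components of $\{g>g(s)\}$ that contain $\mathcal N_s^\pm$. Any choice is allowed. We say that the spring $s$, of level $g(s)$, joins $B_s^-$ and $B_s^+$.

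Let $\mathcal R$ be the space of fields $r$ that equal a rigid motion $r_B$ on each body, with $r_B=0$ on the clamped ones, and vanish elsewhere. Its dimension is $3N$. Put
$$K(r)=\sum_{s}K_s\big(r_{B_s^+}-r_{B_s^-}\big),$$
and let $\tilde\Lambda_1^\epsilon\le\dots\le\tilde\Lambda_{3N}^\epsilon$ be the eigenvalues of $K$ relative to $M_\epsilon$ on $\mathcal R$.

**Proposition 3.3.** *For $1\le j\le3N$, we have $\Lambda_j^\epsilon=(1+o(1))\,\tilde\Lambda_j^\epsilon$, and these numbers are exponentially small.*

**Proof.** Each $B_p$ contains a disc of radius $c\epsilon$ on which $w\ge cw(p)$. Hence, for every body and every rigid motion $r$,
$$c\,\epsilon^4w(p_B)\|r\|^2\le\int_Bw|r|^2\le Cw(p_B)\|r\|^2.\tag{3.9}$$
The tops of $B_s^\pm$ are higher than $s$. So (3.8) and (3.9) give $\tilde\Lambda_{3N}^\epsilon\le e^{-c/\epsilon}$.

*Step 1: lower bound.* Let $\Pi$ be the $M_\epsilon$-orthogonal projection onto $\mathcal R$. It acts separately on each body, and (3.9) gives $\|(\Pi v)_B\|\le C\epsilon^{-2}\|v\|_{L^2(B)}$.

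Fix a pass $s$ and let $B=B_s^\pm$. For $t$ slightly larger than $g(s)$, the sets $\mathcal N_s^\pm$ and $B$ lie in one component $O$ of $D\cap\{g>t\}$, and $O$ is Lipschitz. For $u\in W$, Korn's inequality gives a rigid motion $r$, equal to zero if $B$ is clamped, such that
$$w(s)\|u-r\|_{L^2(O)}^2\le Ce^{-(t-g(s))/\epsilon}A_\epsilon(u).$$
Since $(\Pi u)_B-r=(\Pi(u-r))_B$, it follows that
$$w(s)\|u-(\Pi u)_B\|_{L^2(\mathcal N_s^\pm)}^2\le e^{-c/\epsilon}A_\epsilon(u).$$
We sum Proposition 3.2 ii) over the passes. As $\eta$ is arbitrary, $K(\Pi u)\le(1+o(1))A_\epsilon(u)$, uniformly on $W$.

Next, let $u^\epsilon$ be any normalized combination of the first $3N$ eigenfunctions. Then $A_\epsilon(u^\epsilon)\to0$ by Proposition 2.2, so every limit $u^0$ given by Proposition 2.1 lies in the kernel of $A_0$. Such a $u^0$ is also the limit, without loss of mass, of fields $r^\epsilon\in\mathcal R$. At a peak on a side, these are given by (2.8) with $S$ constant and $V$ affine. Hence $M_\epsilon(u^\epsilon-r^\epsilon)\to0$.

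Consequently $M_\epsilon(\Pi u)=(1+o(1))M_\epsilon(u)$, uniformly on the span of these eigenfunctions. The min-max principle gives $\tilde\Lambda_j^\epsilon\le(1+o(1))\Lambda_j^\epsilon$.

*Step 2: the superlevel sets.* Let $\mathbf x$ be neither a peak nor a pass, with $g(\mathbf x)\le0$. There is a compact connected set $\Sigma\subset\{g>g(\mathbf x)\}$ to which every point near $\mathbf x$ is joined by a segment along which $g$ increases strictly. We use radial segments if $\mathbf x$ is a nondegenerate minimum with $\nabla g(\mathbf x)=0$, and parallel segments in an ascending inward direction otherwise. Thus $\mathbf x$ lies in the closure of exactly one component $\mathcal C(\mathbf x)$ of $\{g>g(\mathbf x)\}$. Near a pass, since $g_{xx}>0$, every point is joined to one of the two ends by an ascending horizontal segment.

We claim:

(T) *If $p_B$ and $p_{B'}$ lie in one component of $\{g>t\}$, then $B$ and $B'$ are joined by a chain of springs of levels larger than $t$.*

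For $B\ne B'$, let $t^*$ be the supremum of the levels $t$ at which the two tops lie in one component. They lie in one component of the compact set $\{g\ge t^*\}$, so $t^*<0$. This set consists of isolated peaks and of the closures of the finitely many components of $\{g>t^*\}$. Two such closures can meet only at a pass of level $t^*$.

Hence the components of $p_B$ and $p_{B'}$ are connected through a chain of components, consecutive ones being linked by a spring of level $t^*$. Two tops in one of these components have a larger value of $t^*$. Descending induction on the finitely many values of $t^*$ gives a chain of springs of levels at least $t^*$. This proves (T).

*Step 3: upper bound.* Let $D'$ be $\overline D$ with the closed bodies and the passes removed. Consider a field $v$ depending on $\epsilon$ and, linearly, on $r\in\mathcal R$. We call $v$ *good at* $\mathbf x\in D'$ if, for some body with $p_B\in\mathcal C(\mathbf x)$,
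$$w\,|v-r_B|^2\le e^{-c/\epsilon}K(r)$$
in a fixed neighbourhood of $\mathbf x$, for all $r$ and all small $\epsilon$. By (T) and (3.8), the choice of the body does not matter.

We cover $\overline D$ by small relatively open patches of three kinds. Each carries a field $u_k$ that is good at all points of the patch lying in $D'$.

- On a neighbourhood of a closed body $\overline B$, take $u_k=r_B$. The ascending segments show that $p_B\in\mathcal C(\mathbf x)$ there.
- Near $\mathbf x_0\in D'$, take $u_k=r_B$ with $p_B\in\mathcal C(\mathbf x_0)$. Fix a path from $\Sigma$ to $p_B$ in $\mathcal C(\mathbf x_0)$. Choose the patch so that $g$ is smaller on it than on $\Sigma$ and on the path. Then $p_B\in\mathcal C(\mathbf x)$ throughout the patch.
- Near a pass $s$, take $u_k=r^-+\Psi_s(r^+-r^-)$, where $r^\pm=r_{B_s^\pm}$.

Let us check the third kind. As for the second, on a small patch $\mathcal C(\mathbf x)$ contains the top of $B_s^+$ or of $B_s^-$. If $g(\mathbf x)<g(s)$, goodness follows from the pointwise bound on $\Psi_s$ and (3.8). If $g(\mathbf x)\ge g(s)$ and $\mathbf x\ne s$, then $\pm x>0$ for one of the signs, and $g$ increases horizontally from $\mathbf x$ to $\mathcal N_s^\pm$. In this case $u_k=r^\pm$ near $\mathbf x$ for small $\epsilon$, so $u_k$ is good.

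We arrange that each closed body and each pass meets only its own patch. Take a finite subordinate smooth partition of unity $(\chi_k)$ and put $u=\sum\chi_ku_k$. Then $u=r_B$ on each body, so $u\in W$ and $M_\epsilon(u)\ge M_\epsilon(r)$. Moreover,
$$e(u)=\sum_k\chi_ke(u_k)+\sum_{k\ne l}\chi_l\operatorname{sym}\big(\nabla\chi_k\otimes(u_k-u_l)\big).$$
Only the passes contribute to the first sum, whose energy is at most $(1+\eta)K(r)$. Each term of the second sum is supported in a compact subset of $D'$ on which both fields are good. Its energy is at most $e^{-c/\epsilon}K(r)$. The min-max principle gives $\Lambda_j^\epsilon\le(1+2\eta)\tilde\Lambda_j^\epsilon$ for small $\epsilon$. $\quad\Box$

Proposition 3.3 allows critical values to coincide. We now suppose that there is no floating component, that the peaks have distinct heights, and that the passes have distinct heights. As in the scalar theory [3], [7], we pair each peak with a pass.

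For a peak $p$, let $t_p$ be the supremum of the levels $t$ at which the component of $p$ in $\{g>t\}$ contains a higher top. Let $\mathcal C_p$ be the component of $p$ in $\{g>t_p\}$, so that $p$ is its highest point. By Step 2, $t_p=g(s_p)$ for a unique pass $s_p$. One end of $s_p$ lies in $\mathcal C_p$, and the other lies in a component with a higher top. In particular, $p\mapsto s_p$ is injective.

**Proposition 3.4.** *Under these assumptions, the $3N$ small eigenvalues are, up to factors $1+o(1)$, the eigenvalues of the $N$ three-dimensional quotients*
$$K_{s_p}(\rho)\Big/\int_{B_p}w|\rho|^2,\qquad \rho\text{ a rigid motion}.$$
*Suppose that $p$ and $s=s_p$ are interior points. Let $z=(z_1,z_2)$ be the coordinates of $p$ in the frame of $s$, and put*
$$G=-\nabla^2g(p),\qquad \Lambda_p=\frac{\sqrt{\det G}}{2\pi}\,e^{-(g(p)-g(s))/\epsilon}.$$
*Then the three eigenvalues associated with $p$ are asymptotic to*
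$$\frac{k_3}{|z|^2}\,\Lambda_p,\qquad \frac1\epsilon\,\frac{k_1k_2|z|^2}{k_1z_2^2+k_2z_1^2}\,\Lambda_p,\qquad\frac1{\epsilon^2}\,\frac{k_1z_2^2+k_2z_1^2}{\operatorname{tr}G^{-1}}\,\Lambda_p.\tag{3.10}$$

**Proof.** Introduce rigid motions $\rho_p$, indexed by the peaks, through
$$r_B=\sum_{p:\ p_B\in\mathcal C_p}\rho_p.$$
This is a triangular, invertible change of variables on $\mathcal R$. Indeed, $r_{B_p}$ is $\rho_p$ plus terms belonging to higher peaks. By (3.9),
$$M_\epsilon(r)=(1+o(1))\sum_p\int_{B_p}w|\rho_p|^2 .$$

Consider the coefficient of $\rho_p$ in $r_{B_s^+}-r_{B_s^-}$. If $g(s)>t_p$, it is zero, since both bodies lie in one component of $\{g>t_p\}$. If $s=s_p$, it is $\pm1$. If $g(s)<t_p$, then $K_s(\rho_p)\le e^{-c/\epsilon}K_{s_p}(\rho_p)$ by (3.8). Hence $K(r)=(1+o(1))\sum_pK_{s_p}(\rho_p)$, which proves the first statement.

At an interior peak, write $\rho=(r_1-r_3y,\ r_2+r_3x)$ in the frame of $s$. Laplace's method gives, uniformly in $\rho$,
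$$\int_{B_p}w|\rho|^2=(1+o(1))\frac{2\pi\epsilon\,w(p)}{\sqrt{\det G}}\Big[(r_1-r_3z_2)^2+(r_2+r_3z_1)^2+\epsilon\,r_3^2\operatorname{tr}G^{-1}\Big].$$
Let $m_1\le m_2\le m_3$ be the eigenvalues of $k_1r_1^2+k_2r_2^2+\epsilon k_3r_3^2$ relative to the bracket. Computing two traces and a determinant, we get
$$\sum_i\frac1{m_i}=\frac{|z|^2}{\epsilon k_3}+O(1),\qquad\sum_im_i=\frac{k_1z_2^2+k_2z_1^2}{\epsilon\operatorname{tr}G^{-1}}+O(1),\qquad m_1m_2m_3=\frac{k_1k_2k_3}{\operatorname{tr}G^{-1}}.$$
So $m_1$ is of order $\epsilon$, $m_3$ is of order $1/\epsilon$, and $m_2$ is of order one. The three identities then give the leading terms of all three. We multiply them by $\Lambda_p/\epsilon$. $\quad\Box$

**Remark 3.1.** For the scalar energy $\int w|\nabla u|^2$, the same pair $(p,s)$ gives the single eigenvalue $\epsilon^{-1}\sqrt{a/b}\,\Lambda_p$. In elasticity it splits into three, of different orders. The softest mode is a rotation about the pass, and the stiffest is a rotation about the peak. The prefactors depend on the lever arm $z$, so they are not determined by the Hessians at $p$ and $s$ alone.

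**Remark 3.2.** The proofs of Propositions 2.2 and 3.3 do not use that $\Gamma_D$ or $\Omega$ is nonempty. Take $\Gamma_D=\emptyset$, $g<0$, $\lambda=0$ and $\mu=1/2$. Then $1/\Lambda_4^\epsilon$ is the optimal Poincaré–Korn constant, in the sense of [4], of the measure $e^{g/\epsilon}d\mathbf x$ on $D$. Proposition 3.3 gives its sharp asymptotics whenever $g$ has at least two local maxima.

## 4. Examples

The first two examples are initial parametrizations from [11], with the supports used there.

**Example 1. Cantilever**

Let $D=]0,2[\times]-0.5,0.5[$ and $g_0=0.1-\sin(4\pi x_1)\sin(3\pi(x_2-0.5))$. Then $g_0=0.1$ on $\partial D$, and the only special points in the void are nondegenerate minima. Hence $\mathcal P=\emptyset$. Every $\Lambda_j^\epsilon$ converges to the corresponding eigenvalue of the perforated body.

**Example 2. Bridge**

Let $D=]-1,1[\times]0,1.2[$. The first parametrization used in [11] can be written
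$$g_0=0.1+\cos(4\pi x_1)\sin(4\pi x_2).$$
It satisfies our assumptions and has no peak. It has four beam points, at $x_2=1.2$ and $x_1=\pm\frac14,\pm\frac34$. At each of them,
$$\alpha=16\pi^2\sin\frac\pi5,\qquad\gamma=4\pi\cos\frac\pi5,\qquad\kappa=4\pi\tan\frac\pi5 .$$
The limit spectrum consists of the eigenvalues of $\Omega_{g_0}$ and of four copies of each of the numbers
$$16\pi^2(5-2\sqrt5)\,E\,k(k+1),\qquad k\ge1.$$

These eigenvalues can be moved to the bottom of the spectrum without changing the shape. In the coordinates of one beam point, put
$$g=g_0+\eta\,\chi(x)\,\psi(y/\eta^2).$$
Here $\chi\ge0$ is a cutoff with small support, equal to $1$ near $0$. The function $\psi$ is smooth and nonincreasing, vanishes on $[1,\infty[$, and satisfies $\psi'(0)=-1$.

For small $\eta$, we still have $g<0$, $g_y<0$ and $g_{xx}>0$ on the support of the perturbation. So $\Omega_g=\Omega_{g_0}$, there is no new special point and no peak. The number $\alpha$ is unchanged, while $\gamma$ becomes $\gamma+1/\eta$. For small $\eta$, Proposition 2.2 gives
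$$\lim_{\epsilon\to0}\Lambda_1^\epsilon=\frac{2E\alpha^2\eta^2}{(1+\gamma\eta)^2}.$$
Thus the limit of the worst case compliance $1/\Lambda_1^\epsilon$ is not a function of the shape. A uniformly small change of $g$ inside the void makes it arbitrarily large.

**Example 3. A detached piece**

Suppose that there is no peak and exactly one floating component $B$. Suppose also that a single interior pass $s$ is highest among the springs joining $B$ to another body. By Proposition 3.3,
$$\Lambda_1^\epsilon=(1+o(1))\,\frac{k_3\,\epsilon\,e^{g(s)/\epsilon}}{2\int_B|\mathbf x-s|^2\,d\mathbf x},$$
while $\Lambda_2^\epsilon$ and $\Lambda_3^\epsilon$ are of order $e^{g(s)/\epsilon}$. The piece swings about a hinge located in the void.

If two interior passes share the highest level, all three eigenvalues are of order $e^{g(s)/\epsilon}$, because a rigid motion is determined by its values at two points. A coincidence of levels therefore changes the power of $\epsilon$ in the weighted Korn constant. In the scalar problem, the same coincidence changes only the constant factor.
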